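\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inv}{\operatorname{inv}}

\title{Totally Positive Semi-Infinite Linear Regression:\\
Fast Direct Methods and Quadrature without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast solvers for regression with function-valued columns, and quadrature
rules that discretize such problems with exponential accuracy, usually rely
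on smoothness. We show that in one variable a sign condition is enough. Our
main tool is an inequality: if $B$ and $C$ are the off-diagonal blocks in any
partition of a totally nonnegative matrix $T$, then
$\sigma_k(B)\sigma_k(C)\le 2^{-k}\|T\|^2$. Thus every such matrix, of any
size, has low numerical rank on both sides of a monotone staircase. We draw
two consequences. First, ridge regression with any totally positive matrix or
quasimatrix can be solved deterministically in a nearly linear number of
operations, with polylogarithmic dependence on the accuracy and the condition
number. Second, least squares in any Chebyshev system of $n$ functions, under
any measure, can be discretized with relative error $\epsilon$ using
$O(n\log(n/\epsilon))$ nodes, where general spectral sparsification uses
$O(n/\epsilon^2)$. For $\epsilon\le 1/n$ this is optimal up to a factor
$\log\log(1/\epsilon)$.
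\end{abstract}

\section{Introduction}

Consider ridge regression in which the $n$ columns of $A$ and the target $b$
belong to a Hilbert space $\cH$:
\begin{equation}\label{eq:silr}
\min_{x\in\R^n}\ \|Ax-b\|_{\cH}^2+\lambda\|x\|^2 .
\end{equation}
Fink Shustin and Avron \cite{FA} call this \emph{semi-infinite linear
regression} (SILR), and measure its cost in function operations (FUNOPs), such
as inner products. Their direct methods take order $n^2$ FUNOPs. Their
iterative methods have a total cost that is polynomial in a condition number.
For general positive definite systems, methods based on matrix-vector products
cannot avoid such a dependence \cite{DEM}.

The same paper gives two ways of reducing Eq.~\eqref{eq:silr} to a finite
problem with relative error $\epsilon$. Leverage sampling applies to any
quasimatrix, but the number of rows grows like $\epsilon^{-2}$.
Gauss--Legendre sampling depends only logarithmically on $1/\epsilon$, but
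needs analytic functions, and the authors observe that nothing like it is
available for matrices. They also ask about using the method of Batson,
Spielman and Srivastava (BSS) \cite{BSS}. That method selects
$O(n/\epsilon^2)$ rows and extends to operators \cite{AKM}, but the factor
$\epsilon^{-2}$ cannot be avoided in general.

In this paper we show that \emph{total positivity} can replace analyticity.
This condition concerns only the signs of determinants, so it makes equal
sense for matrices and quasimatrices. We first prove that if a matrix $T$ has
no negative minor, then in every block partition
\begin{equation}\label{eq:main}
T=\begin{bmatrix}*&B\\ C&*\end{bmatrix}
\qquad\text{we have}\qquad
\sigma_k(B)\,\sigma_k(C)\le 2^{-k}\|T\|^2\quad(k\ge1).
\end{equation}
The dimensions do not appear in the bound, and the exponential rate is optimal
up to its base (Theorem~\ref{thm:blocks}). As a result, every such matrix has
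the hierarchical low-rank structure on which fast multipole methods \cite{GR}
and hierarchical matrices \cite{Hac} are built. For individual kernels, this
structure is normally derived from an expansion of the kernel, an elliptic
equation \cite{BH}, or a displacement equation \cite{BT}. The closest results
we know that assume only total positivity are of a different kind: invertible
bi-infinite totally positive matrices have a main diagonal \cite{BJP}, and an
$n\times n$ system can be solved accurately in $O(n^2)$ operations once its
bidiagonal factorization is given \cite{Koev}.

Next, we turn to direct methods. The hierarchical structure can be found from
a nearly linear number of entries. This gives a deterministic solver for
totally positive SILR that uses $O(nL\log n)$ FUNOPs and $O(nL^2\log^2n)$
arithmetic operations, where $L$ is logarithmic in $n$, $1/\epsilon$ and the
condition number (Theorem~\ref{thm:silr}). Ridge regression with an arbitrary
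totally positive $m\times n$ matrix likewise takes $O(m+n)$ operations up to
polylogarithmic factors (Theorem~\ref{thm:finite}). The components of the
algorithm are standard: cross approximation \cite{Beb,TT}, monotone matrix
searching \cite{SMAWK} and recursive low-rank updates \cite{AD}.
Eq.~\eqref{eq:main} is what guarantees that they succeed.

Finally, we consider sampling. Here it is enough that the columns form a
Chebyshev system. Generalized Gaussian quadrature \cite{KS,MRW} integrates the
functions of such a system with about $n/2$ nodes. Least squares, however,
involves their pairwise products, and we show that exact discretization can
require order $n^2$ nodes. We prove that $O(n\log(n/\epsilon))$ nodes always
suffice for relative error $\epsilon$, for every measure and every target $b$
(Theorem~\ref{thm:quad}), and we give a nearly matching lower bound
(Proposition~\ref{prop:lower}). The theorem covers matrices too, so it
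supplies a finite analogue of quadrature sampling.

All operation counts are in exact real arithmetic. We do not analyze rounding
errors.

\section{Totally Positive Matrices and Quasimatrices}

\paragraph{Notations and Basic Terminology.}
All spaces are real, and $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the
Euclidean and spectral norms, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular
values, padded with zeros. The submatrix of $T$ with rows $I$ and columns $J$,
both in increasing order, is $T[I,J]$. We write $I<J$ if every element of $I$
is smaller than every element of $J$.

Following \cite{FA}, a tall quasimatrix $A$ is a list of $n$ columns in $\cH$,
and $K=A^*A$ is its Gram matrix. Adding two elements of $\cH$, scaling one, or
taking an inner product costs one FUNOP. Arithmetic operations and comparisons
on scalars are counted as FLOPs. When $\cH=L_2(\Omega,d\mu)$, a coordinate
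representation of $A$ is a map $z:\Omega\to\R^n$ with
$(Ax)(\eta)=z(\eta)^Tx$. We also fix a pointwise representative of $b$.

\subsection{Definitions and Examples}

A matrix is \emph{totally nonnegative} if all its minors are nonnegative, and
\emph{totally positive} if they are all positive.

\begin{defn}
Let $\Omega\subseteq\R$, and let $A$ be a full rank tall quasimatrix over
$L_2(\Omega,d\mu)$ with coordinate representation $z$. For
$\eta_1<\dots<\eta_s$, consider the matrix with rows
$z(\eta_1)^T,\dots,z(\eta_s)^T$. We call $A$ \emph{totally positive} if all
these matrices are totally positive. We call $A$ \emph{Chebyshev} if their
determinants are nonnegative whenever $s=n$.
\end{defn}

The second notion is that of a weak Chebyshev system. A totally positive
quasimatrix is Chebyshev. Its Gram matrix is totally positive, because the
Cauchy--Binet formula writes each minor of $K$ as an integral of a product of
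two positive determinants. Finite sets $\Omega$ are allowed, and we assume no
continuity.

For $t_1<\dots<t_n$, the columns $e^{-(\eta-t_j)^2}$ and $e^{t_j\eta}$ are
totally positive, as are $\eta^{t_j}$ and $1/(\eta+t_j)$ for positive $\eta$
and $t_j$. B-splines with arbitrary knots and transition kernels of
one-dimensional diffusions are totally nonnegative. Polynomials, splines, and
the first $n$ eigenfunctions of a regular Sturm--Liouville problem give
Chebyshev quasimatrices. See \cite{Karlin,KS}. These properties survive any
increasing change of variable and any positive weight, however rough.
Totally nonnegative matrices also arise as path matrices of planar networks
\cite{FZ} and, up to sign and ordering, as blocks of response matrices of
planar resistor networks with arbitrary conductances \cite{CIM}.

\subsection{Singular Values of Off-Diagonal Blocks}

Everything in this paper rests on the following comparison between minors and
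the permanent. Its proof is combinatorial and appears in
Appendix~\ref{app:per}.

\begin{lem}\label{lem:per}
Let $M=\left[\begin{smallmatrix}*&B\\ C&*\end{smallmatrix}\right]$ be totally
nonnegative of order $p+q$, where $B$ is $p\times p$ and $C$ is $q\times q$.
Then
\[
\det B\,\det C\le 2^{-pq}\per M .
\]
\end{lem}

\begin{thm}\label{thm:blocks}
Let $T=\left[\begin{smallmatrix}*&B\\ C&*\end{smallmatrix}\right]$ be totally
nonnegative, with blocks of any sizes. For all $p,q\ge1$,
\[
\prod_{j=1}^p\sigma_j(B)\prod_{j=1}^q\sigma_j(C)\le 2^{-pq}\|T\|^{p+q}.
\]
In particular, Eq.~\eqref{eq:main} holds.
\end{thm}

\begin{proof}
We may assume that the left side is nonzero. The matrix of $p\times p$ minors
of $B$ has norm $\sigma_1(B)\cdots\sigma_p(B)$. Its entries are nonnegative,
so there are nonnegative unit vectors $u,v$ with
\[
\prod_{j\le p}\sigma_j(B)=\sum_{I,J}u_Iv_J\det T[I,J].
\]
Here $I$ and $J$ range over $p$-subsets of the rows and columns of $B$. Choose
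$u',v'$ in the same way for the $q\times q$ minors $\det T[I',J']$ of $C$. We
always have $I<I'$ and $J'<J$. Multiplying the two sums and applying
Lemma~\ref{lem:per} to each term gives
\[
\prod_{j\le p}\sigma_j(B)\prod_{j\le q}\sigma_j(C)
\le 2^{-pq}\sum_{I,I',J,J'}(u_Iu'_{I'})\,\per T[I\cup I',J'\cup J]\,(v'_{J'}v_J).
\]
Put $N=p+q$. For a set $S=\{s_1,\dots,s_N\}$ let
$e_S=(N!)^{-1/2}\sum_\pi e_{s_{\pi(1)}}\otimes\dots\otimes e_{s_{\pi(N)}}$,
summed over all permutations. These vectors are orthonormal, and
$e_S^T\,T^{\otimes N}e_{S'}=\per T[S,S']$. The last sum is therefore a
bilinear form of $T^{\otimes N}$ evaluated at two unit vectors, and it is at
most $\|T\|^N$. For Eq.~\eqref{eq:main}, take $p=q=k$ and extract $k$-th
roots.
\end{proof}

Only one of the two blocks has to be compressible, but a suitable choice of
the column cut makes both of them so.

\begin{cor}
Let $T$ be a totally nonnegative $m\times n$ matrix and $k\ge1$. There are
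integers $0\le c_1\le\dots\le c_{m-1}\le n$ such that cutting $T$ after row
$i$ and column $c_i$ leaves two off-diagonal blocks with
$\sigma_{k+1}\le 2^{-k/2}\|T\|$.
\end{cor}

\begin{proof}
Let $\delta=2^{-k/2}\|T\|$, and let $c_i$ be the smallest column cut for which
the upper right block has $\sigma_k\le\delta$. Adding rows cannot decrease
singular values, so $c_i$ is nondecreasing. If $c_i=0$, the lower left block
is empty. Otherwise, at the cut $c_i-1$ the upper right block has
$\sigma_k>\delta$, so by Eq.~\eqref{eq:main} the lower left block has
$\sigma_k\le\delta$. After one column is appended it has
$\sigma_{k+1}\le\delta$.
\end{proof}

\begin{rem}
The decay in Eq.~\eqref{eq:main} cannot be faster than exponential. The Pascal
matrix $P_{ij}=\binom{i+j}{i}$, $0\le i,j<4k$, is totally positive, with
$1\le\|P\|\le\tr P\le 4^{4k}$. Its two off-diagonal blocks of order $2k$ have
determinant $1$. Hence both have $\sigma_k\ge1/\|P\|$, and
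$\sigma_k(B)\sigma_k(C)\ge2^{-32k}\|P\|^2$.
\end{rem}

\section{Direct Methods}

The direct methods of \cite{FA} form or factor the whole Gram matrix. We show
that a nearly linear number of its entries is enough when it is totally
positive. We first treat general totally positive matrices, and then return to
SILR.

\subsection{Elimination with Complete Pivoting}

Fix an integer $k$ and a tolerance $\delta>0$. The routine
$\textsc{Eliminate}(B)$ runs Gaussian elimination with complete pivoting. It
\emph{fails} once it has taken $k$ pivots. Before that, it \emph{succeeds} as
soon as no entry of the residual exceeds $\delta$ in absolute value. An empty
block succeeds at once. Success gives an approximation of $B$ with rank less
than $k$ and entrywise error at most $\delta$. Failure gives a $k\times k$
minor of absolute value greater than $\delta^k$, namely the product of the
pivots.

\begin{lem}\label{lem:elim}
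If $B$ is a totally positive $m\times n$ matrix, then $\textsc{Eliminate}(B)$
can be carried out by reading $O(k(m+n))$ entries and performing
$O(k^2(m+n))$ FLOPs.
\end{lem}

\begin{proof}
Let $R$ be the residual after pivoting on the rows $P$ and columns $Q$. For
sets $I,J$ of equal size, disjoint from $P$ and $Q$ respectively, the Schur
complement formula gives
\[
\det R[I,J]=\prod_{i\in I}\alpha_i\prod_{j\in J}\beta_j\cdot
\frac{\det B[P\cup I,Q\cup J]}{\det B[P,Q]},
\]
where $\alpha_i=(-1)^{|\{r\in P:r>i\}|}$ and
$\beta_j=(-1)^{|\{r\in Q:r>j\}|}$. Hence, outside the pivot rows and columns,
the matrix $(|R_{ij}|)=(\alpha_i\beta_jR_{ij})$ is again totally positive.

A positive matrix with positive $2\times2$ minors is totally monotone. The
algorithm of \cite{SMAWK} finds all row maxima of a totally monotone matrix
with $O(m+n)$ entry evaluations and operations. This locates the next pivot.
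If we store the previous pivot rows and columns, evaluating an entry of $R$
takes one entry of $B$ and $O(k)$ FLOPs.
\end{proof}

\subsection{Hierarchical Compression}

Call an $m\times n$ matrix $H$ \emph{$r$-hierarchical} if $m=1$, or $n=0$, or
\[
H=\diag(H_1,H_2)+XY^T .
\]
Here $H_1$ and $H_2$ are $r$-hierarchical with $\lfloor m/2\rfloor$ and
$\lceil m/2\rceil$ rows, $X$ and $Y$ have at most $\min\{r,m+n\}$ columns, and
$XY^T$ vanishes on the two diagonal blocks. The columns may be divided between
$H_1$ and $H_2$ at any position. Such a matrix can be stored and applied to a
vector at cost $O(r(m+n)\log(2m))$. Algorithm~\ref{alg:compress} computes an
approximation of this form.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\STATE If $T$ has one row or no columns, return it.
\STATE Halve the rows. For a cut after column $c$, let $B_c$ be the upper
right block and $C_c$ the lower left block.
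\STATE If $\textsc{Eliminate}(B_0)$ succeeds, set $c=0$. Otherwise use
bisection to find $c$ such that \textsc{Eliminate} fails on $B_{c-1}$ and
succeeds on $B_c$.
\STATE Approximate $B_c$ by the output of $\textsc{Eliminate}(B_c)$.
\STATE If $c>0$, approximate $C_c$ by the output of
$\textsc{Eliminate}(C_{c-1})$, together with the last column of $C_c$.
\STATE Recurse on the two diagonal blocks, with the same $k$ and $\delta$.
\end{algorithmic}
\caption{Compression of a totally positive matrix $T$.}\label{alg:compress}
\end{algorithm}

\begin{thm}\label{thm:compress}
Let $T$ be a totally positive $m\times n$ matrix with largest entry $\tau$,
and put $N=m+n$. Let $0<\epsilon\le1/2$, $\delta=\epsilon\tau$, and let
$k=O(\log(1/\epsilon))$ be the smallest positive integer with
$2k\,2^{-k/2}\le\epsilon$. Algorithm~\ref{alg:compress} returns a
$2k$-hierarchical matrix $H$ with
\[
\max_{i,j}|H_{ij}-T_{ij}|\le\epsilon\tau .
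\]
It reads $O(kN\log^2N)$ entries and performs $O(k^2N\log^2N)$ FLOPs. If $T$ is
symmetric, we can obtain a symmetric $H$ with square diagonal blocks from
$O(kN\log N)$ entries.
\end{thm}

\begin{proof}
One matrix search finds $\tau$. Bisection is valid because the empty block
succeeds, so we can maintain a failing cut to the left of a succeeding one.

We claim that \textsc{Eliminate} cannot fail on both off-diagonal blocks of
the same partition. If it did, the two sets of pivots would define a totally
positive submatrix $M$ of order $2k$ whose off-diagonal blocks both have
determinant greater than $\delta^k$. Lemma~\ref{lem:per} would then give
\[
\delta^{2k}<2^{-k^2}\per M\le2^{-k^2}(2k)!\,\tau^{2k}
\le(2k\,2^{-k/2}\tau)^{2k}\le\delta^{2k},
\]
a contradiction. Thus the call in Step 5 succeeds. Each entry of $T$ is
approximated only once, so the errors do not accumulate.

There are $O(\log N)$ levels. On each level, the numbers of rows and columns
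of the blocks add up to $N$, and each block makes $O(\log N)$ calls to
\textsc{Eliminate}. The cost now follows from Lemma~\ref{lem:elim}.

If $T$ is symmetric, cut the columns where the rows are cut. The off-diagonal
blocks are then transposes of each other, so by the claim a single call
succeeds and serves for both.
\end{proof}

\begin{rem}\label{rem:tn}
Strict positivity is used only to search for pivots. With exhaustive search,
the same approximation is obtained for every totally nonnegative matrix. In
that case we cannot hope to read few entries, since a matrix with a single
positive entry is totally nonnegative.
\end{rem}

Hierarchical systems are solved by a standard recursion \cite{AD}, which we
recall in the form we need.

\begin{lem}\label{lem:solve}
Let $H$ be an $r$-hierarchical $m\times n$ matrix, $N=m+n$ and $\lambda>0$.
The minimizer of $\|Hx-b\|^2+\lambda\|x\|^2$ can be computed in
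$O(r^2N\log^2N)$ FLOPs. The same holds for solving $(H+\lambda I)y=g$, if $H$
is symmetric with square diagonal blocks and $H+\lambda I\succ0$.
\end{lem}

\begin{proof}
Both tasks are linear systems, with matrices
$M=\left[\begin{smallmatrix}I&H\\-H^T&\lambda I\end{smallmatrix}\right]$ and
$M=H+\lambda I$ respectively. Group the unknowns according to the recursion.
Then $M=\diag(M_1,M_2)+UV^T$, where $M_1,M_2$ have the same form as $M$ and
$U,V$ have at most $2\min\{r,N\}$ columns. All these matrices are invertible,
because their symmetric parts are positive definite.

To solve with a block $G$ of right-hand sides, solve recursively with
$\diag(M_1,M_2)$ for $[G\ \ U]$ and apply the Woodbury formula. A leaf is an
invertible diagonal matrix plus a matrix of rank at most two. Every node
receives $O(r\log N)$ right-hand sides, so a node of order $N'$ costs
$O(r^2N'\log N)$. Summing over the $O(\log N)$ levels gives the bound.
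\end{proof}

\subsection{Overdetermined and Underdetermined SILR}

\begin{thm}\label{thm:silr}
Let $A$ have $n\ge2$ columns in a Hilbert space, and suppose that $K=A^*A$ is
totally positive. Let $\lambda>0$, $0<\epsilon\le1/2$ and
$L=\log\big(n(1+\|K\|/\lambda)/\epsilon\big)$. A deterministic algorithm finds
a point whose objective in Eq.~\eqref{eq:silr} is at most $1+\epsilon^2$ times
the minimum, using
\[
O(nL\log n)\ \text{FUNOPs}\qquad\text{and}\qquad O(nL^2\log^2n)\ \text{FLOPs}.
\]
The same is true of the underdetermined problem
$\min_{x\in\cH}\|A^*x-b\|^2+\lambda\|x\|_{\cH}^2$ with $b\in\R^n$.
\end{thm}

\begin{proof}
An entry of $K$ costs one FUNOP. Apply the symmetric case of
Theorem~\ref{thm:compress} with entrywise error at most
$\epsilon\lambda/(2n)$. This needs $k=O(L)$ and gives $H=K+E$ with
$\|E\|\le\epsilon\lambda/2$. Let $g=A^*b$ in the overdetermined case and $g=b$
in the underdetermined case. Compute $y=(H+\lambda I)^{-1}g$ by
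Lemma~\ref{lem:solve}, and put $y^\star=(K+\lambda I)^{-1}g$ and
$\Delta=y-y^\star$. Then $(K+\lambda I)\Delta=-Ey$. Hence
$\|\Delta\|\le\|y\|/2$, so $\|y\|\le2\|y^\star\|$ and
\[
\|(K+\lambda I)\Delta\|\le\epsilon\lambda\|y^\star\| .
\]

In the overdetermined case we return $y$. The minimizer is $y^\star$, and the
minimum is at least $\lambda\|y^\star\|^2$. The excess is
$\Delta^T(K+\lambda I)\Delta\le\epsilon^2\lambda\|y^\star\|^2$.

In the underdetermined case we return $Ay$, which takes $O(n)$ more FUNOPs.
The minimizer $Ay^\star$ has residual $\lambda y^\star$, so the minimum is at
least $\lambda^2\|y^\star\|^2$. The excess is
$\Delta^T(K^2+\lambda K)\Delta\le\|(K+\lambda I)\Delta\|^2
\le\epsilon^2\lambda^2\|y^\star\|^2$.
\end{proof}

No coordinate representation is used. In particular, the underdetermined case
covers kernel ridge regression on distinct sorted points of the line, for
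every symmetric totally positive kernel, with one kernel evaluation in place
of each inner product. For finite problems we obtain the following.

\begin{thm}\label{thm:finite}
Let $T$ be a totally positive $m\times n$ matrix, $N=m+n$, $\lambda>0$,
$0<\epsilon\le1/2$ and $L=\log\big(N(1+\|T\|^2/\lambda)/\epsilon\big)$. A
deterministic algorithm minimizes $f(x)=\|Tx-b\|^2+\lambda\|x\|^2$ to within a
factor $1+\epsilon$. It reads $O(NL\log^2N)$ entries of $T$ and performs
$O(NL^2\log^2N)$ FLOPs.
\end{thm}

\begin{proof}
Use Theorem~\ref{thm:compress} to find $H$ with
$\|H-T\|\le\epsilon\sqrt\lambda/8$. Minimize
$\tilde f(x)=\|Hx-b\|^2+\lambda\|x\|^2$ by Lemma~\ref{lem:solve}. For every
$x$,
\[
\big|\tilde f(x)^{1/2}-f(x)^{1/2}\big|\le\|(H-T)x\|\le(\epsilon/8)f(x)^{1/2}.
\]
The approximation factor is therefore at most
$\big((1+\epsilon/8)/(1-\epsilon/8)\big)^2\le1+\epsilon$.
\end{proof}

\section{Converting SILR to a Finite Problem via Quadrature}

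We now drop total positivity and assume only that $A$ is Chebyshev. This
property concerns the column space rather than the basis, and we place no
restriction on the conditioning of $A$.

\begin{thm}\label{thm:quad}
Let $A$ be a Chebyshev quasimatrix with $n$ columns over $L_2(\Omega,d\mu)$,
let $b\in L_2(\Omega,d\mu)$ and $0<\epsilon\le1/2$. There are
$s=O(n\log(n/\epsilon))$ nodes $\eta_j\in\Omega$ and weights $w_j>0$ such
that, for all $x\in\R^n$,
\begin{equation}\label{eq:quad}
(1-\epsilon)\|Ax-b\|_{\cH}^2\le\sum_{j=1}^sw_j\big(z(\eta_j)^Tx-b(\eta_j)\big)^2
\le(1+\epsilon)\|Ax-b\|_{\cH}^2 .
\end{equation}
The implied constant is absolute.
\end{thm}

Consequently, for every $\lambda\ge0$ at once, the sampled ridge problem has a
solution that is within a factor $(1+\epsilon)/(1-\epsilon)$ of optimal in
Eq.~\eqref{eq:silr}. Unlike Gauss--Legendre nodes, our nodes depend on $A$ and
$b$. The proof divides the domain into intervals on which $A$ has low
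numerical rank.

\subsection{The Lagrange Basis}

Let $Z$ be an $m\times n$ matrix of rank $n$ whose $n\times n$ minors are
nonnegative. Choose a set $S\subseteq[m]$ of $n$ rows with the largest minor,
and put
\[
T=Z\,Z[S,[n]]^{-1}.
\]
We label the columns of $T$ by the elements of $S$, so that rows and columns
are ordered along the same line. The maximal minors of $T$ are nonnegative and
$T[S,S]=I$. By Cramer's rule, $|T_{ij}|\le1$. Hence
\begin{equation}\label{eq:T}
T^TT\succeq I,\qquad\|T\|\le\sqrt{mn}.
\end{equation}
The next fact is a standard property of matrices with nonnegative maximal
minors.

\begin{lem}\label{lem:sign}
If $I\subseteq[m]$, $J\subseteq S$ and $I<J$, then $T[I,J]$ becomes totally
nonnegative after reversing the order of its columns and changing the signs of
some rows and columns.
\end{lem}

\begin{proof}
Rows in $I\cap S$ vanish on $J$, so we may discard them. Let $\rho(t)$ be the
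number of elements of $S$ smaller than $t$. Take $i_1<\dots<i_p$ in $I$ and
$j_1>\dots>j_p$ in $J$. In the identity matrix $T[S,S]$, replace row $j_a$ by
row $i_a$ of $T$, for each $a$. The determinant of the result is
$\det(T_{i_aj_c})_{a,c\le p}$.

Now move the new rows to their sorted positions, in the order
$a=p,p-1,\dots,1$. The pairs $(i_a,j_a)$ are nested, so earlier moves do not
change the number of rows lying between $i_a$ and $j_a$. Row $i_a$ therefore
passes $\rho(j_a)-\rho(i_a)$ rows. The sorted matrix has nonnegative
determinant, so
\[
\det\big((-1)^{\rho(i_a)+\rho(j_c)}T_{i_aj_c}\big)_{a,c\le p}\ge0 .\qedhere
\]
\end{proof}

Reversing the order of all rows and columns shows that the lemma also holds
when $J<I$.

\begin{rem}
Halve $[m]$ recursively, and apply Lemma~\ref{lem:sign} and
Remark~\ref{rem:tn} to the off-diagonal blocks. This approximates $T$, with
entrywise error $\epsilon$, by a matrix that can be applied in
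$O(m\log^2(2m)\log(1/\epsilon))$ FLOPs. So every Chebyshev system has, after
preprocessing, a fast algorithm for evaluating its interpolant at the nodes
$S$ on all $m$ points.
\end{rem}

\subsection{Intervals of Low Rank}

\begin{lem}\label{lem:cells}
Let $k\ge1$ and $\delta=2^{-k/2}\sqrt{mn}$. The set $[m]$ can be divided into
$q\le3n/k+7$ intervals with the following property. For each interval, there
is a subspace of dimension at most $9k$ that is within distance $3\delta$ of
every row of $T$ in that interval.
\end{lem}

\begin{proof}
A \emph{block} is a set of consecutive elements of $S$. For an interval $I$ of
rows, call a block $J$ \emph{heavy for $I$} if $\sigma_k(T[I,J])>\delta$. A
heavy block has at least $k$ elements, and it stays heavy when $I$ is
enlarged. Let $\ell_+(I)$ be the largest number of disjoint heavy blocks to
the right of $I$. Define $\ell_-(I)$ in the same way on the left.

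\emph{Step 1: an excluded pattern.} If $I_1<I_2<J_1<J_2$, then it is
impossible that $J_1$ is heavy for $I_1$ and $J_2$ is heavy for $I_2$. Indeed,
after the columns of $T[I_1\cup I_2,J_1\cup J_2]$ are reversed, its
off-diagonal blocks are $T[I_1,J_1]$ and $T[I_2,J_2]$. By
Lemma~\ref{lem:sign}, Eq.~\eqref{eq:main} and Eq.~\eqref{eq:T}, the product of
their $k$-th singular values is at most $2^{-k}mn=\delta^2$.

\emph{Step 2: a potential.} Put $\Phi(t)=\ell_+([t])$, so that
$\Phi(0)=\Phi(m)=0$. We claim that for $I=\{t+1,\dots,t'\}$,
\begin{equation}\label{eq:potential}
\Phi(t')\ge\Phi(t)+\ell_+(I)-|S\cap I|/k-3 .
\end{equation}
Take $\Phi(t)$ disjoint blocks to the right of $[t]$ that are heavy for $[t]$.
At most $|S\cap I|/k+1$ of them meet $I$. Discard these, and call the
remaining family $\mathcal A$. Let $\mathcal B$ be a family of $\ell_+(I)$
disjoint blocks to the right of $I$ that are heavy for $I$. All these blocks
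are heavy for $[t']$, so we are done if either family is empty.

Otherwise, let $J_A$ be the leftmost block of $\mathcal A$, and $J_B$ the
rightmost block of $\mathcal B$. Step 1 rules out $J_A<J_B$, so
$\min J_B\le\max J_A$. Every other block of $\mathcal B$ lies before
$\min J_B$, and every other block of $\mathcal A$ lies after $\max J_A$.
Removing $J_A$ and $J_B$ therefore leaves a disjoint family, which proves
Eq.~\eqref{eq:potential}.

\emph{Step 3: the partition.} Sum Eq.~\eqref{eq:potential} over any partition
of $[m]$ into $q$ intervals. This gives $\sum_I\ell_+(I)\le n/k+3q$, and the
same bound holds for $\ell_-$ by symmetry. Define
\[
c(I)=\ell_+(I)+\ell_-(I)+|S\cap I|/k,
\qquad\text{so that}\qquad
\sum_Ic(I)\le3n/k+6q .
\]
Scan the rows, closing an interval as soon as $c(I)\ge7$. Every interval
except possibly the last has $c(I)\ge7$. Hence $7(q-1)\le3n/k+6q$, which is
the stated bound on $q$.

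\emph{Step 4: the rank.} Let $I$ be one of these intervals with its last row
removed. If $I$ is empty there is nothing to prove. Otherwise $c(I)<7$. Scan
the columns to the right of $I$, closing a block as soon as it becomes heavy.
This produces at most $\ell_+(I)$ closed blocks and a remainder that is not
heavy. A closed block without its last column is not heavy, so every piece $J$
satisfies $\sigma_{k+1}(T[I,J])\le\delta$. Do the same to the left of $I$.

There are at most $\ell_+(I)+\ell_-(I)+2\le8$ pieces in all. Replace each by
its best approximation of rank $k$, and keep the columns in $S\cap I$
unchanged. The result has rank at most $k(c(I)+2)<9k$, and it is within
$\sqrt8\,\delta$ of $T[I,S]$ in the spectral norm. Adding the removed row to
its row space gives the required subspace.
\end{proof}

\subsection{Selecting the Nodes}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
We use Richter's form of Carath\'eodory's theorem \cite{Richter}: the
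integrals of any $D$ integrable functions are reproduced exactly by at most
$D$ nodes with positive weights. Apply it to the entries of the Gram matrix of
$[A\ \ b]$, and sort the nodes. After absorbing the square roots of the
weights into the rows, we have
\[
\|Ax-b\|_{\cH}^2=\|Zx-y\|^2\qquad\text{for all }x,
\]
where $Z$ has $m\le(n+1)(n+2)/2$ rows, rank $n$, and nonnegative maximal
minors. Let $T$ be as above, with rows $t_i^T$. Let $r$ be the component of
$y$ orthogonal to the range of $Z$. Each vector $Zx-y$ has the form $Tv-r$,
and $T^Tr=0$.

Let $k$ be the smallest integer with $2^{k/2}\ge12\,m^{3/2}n/\epsilon$. Then
$k=O(\log(n/\epsilon))$. If $k>n$, then $m=O(nk)$ and we keep all the nodes.
Otherwise Lemma~\ref{lem:cells} gives $q\le10n/k$ intervals. Let $\tilde t_i$
be the orthogonal projection of $t_i$ on the subspace of its interval. Since
$\|t_i\|\le\sqrt n$,
\[
\|t_it_i^T-\tilde t_i\tilde t_i^T\|\le6\sqrt n\,\delta .
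\]
We look for weights $\omega_i\ge0$ that satisfy
\[
\sum_{i\in I}\omega_i\tilde t_i\tilde t_i^T=\sum_{i\in I}\tilde t_i\tilde t_i^T
\quad\text{for every interval }I,
\]
\[
\sum_i\omega_ir_it_i=0,\qquad\sum_i\omega_ir_i^2=\|r\|^2,\qquad\sum_i\omega_i=m .
\]
These amount to at most $81k^2q+n+2=O(nk)$ linear equations, and
$\omega_i=1$ solves them. By Carath\'eodory's theorem there is a nonnegative
solution with $O(nk)$ nonzero weights. For this solution,
\[
\Big\|\sum_i\omega_it_it_i^T-T^TT\Big\|\le2m\cdot6\sqrt n\,\delta\le\epsilon .
\]
The cross terms vanish, so for every $v$,
\[
\Big|\sum_i\omega_i(t_i^Tv-r_i)^2-\|Tv-r\|^2\Big|
\le\epsilon\|v\|^2\le\epsilon\|Tv\|^2\le\epsilon\|Tv-r\|^2,
\]
where we used Eq.~\eqref{eq:T} and $T^Tr=0$. This is Eq.~\eqref{eq:quad}.
\end{proof}

\subsection{A Lower Bound}

For polynomials, Gaussian quadrature discretizes $\|Ax\|_{\cH}^2$ exactly with
$n$ nodes. For general Chebyshev systems, the dependence on $\epsilon$ cannot
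be removed.

\begin{prop}\label{prop:lower}
Let $h\ge8$ be even, $n\ge2h$ and $\epsilon\le h^{-21h}$. There is a Chebyshev
quasimatrix with $n$ columns, on a finite set $\Omega$, for which
Eq.~\eqref{eq:quad} with $b=0$ requires at least $nh/16$ nodes.
\end{prop}

\begin{proof}
We first construct an example with $2h$ columns and $m=h^2$ points. Put
$\Gamma=h^{5h}$ and $\theta=1/(2h\Gamma)$, and define
\[
z_i=(1,i,\dots,i^{2h-1})^T+\theta\,e_{h+\lceil i/h\rceil},\qquad i\in[m].
\]
A Vandermonde matrix on at most $2h$ distinct nodes in $[m]$ has an inverse of
norm at most $\sqrt{2h}\,(m+1)^{2h-1}\le\Gamma$, as one sees from the
coefficients of the Lagrange polynomials. On any $2h$ rows, the perturbation
has norm at most $\theta\sqrt{2h}<1/\Gamma$. Hence all maximal minors remain
positive.

For $c\in\R^m$, the upper right $h\times h$ block of $\sum_ic_iz_iz_i^T$ is a
Hankel matrix plus $\theta G(c)$. Column $a$ of $G(c)$ is
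$\sum_{\lceil i/h\rceil=a}c_i(1,i,\dots,i^{h-1})^T$. The map $G$ is an
isomorphism from $\R^m$ onto the $h\times h$ matrices with the Frobenius norm,
and $\|G^{-1}\|\le\Gamma$. Let $\mathcal N$ be the preimage of the Hankel
matrices, which has dimension $2h-1\le m/4$.

Take masses $\mu\in[1,2]^m$ and let $K=\sum_i\mu_iz_iz_i^T$, so that
$\tr K\le\Gamma^2$. Suppose that weights $w$ with at most $m/4$ nonzero
entries satisfy Eq.~\eqref{eq:quad}. Then
\[
\Big\|\sum_i(\mu_i-w_i)z_iz_i^T\Big\|_F\le\epsilon\tr K\le\epsilon\Gamma^2 .
\]
Hence $\mu-w$ is within distance
$\rho=\epsilon\Gamma^3/\theta<1/(8h)$ of $\mathcal N$. It follows that $\mu$
is within $\rho$ of one of at most $2^m$ fixed subspaces of dimension $m/2$,
one for each possible support of $w$.

The cube $[1,2]^m$ has diameter $h$, so its points within $\rho$ of one such
subspace have volume at most $(2\rho h)^{m/2}$. The total volume is at most
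$(8\rho h)^{m/2}<1$. Therefore some $\mu$ requires more than $h^2/4$ nodes.

Finally, take the direct sum of $\lfloor n/2h\rfloor\ge n/4h$ copies of this
example, and pad it with an identity matrix. Each maximal minor is zero or a
product of maximal minors of the summands, so the sum is Chebyshev. Each copy
requires more than $h^2/4$ nodes of its own.
\end{proof}

Thus, for large $n$ and $\epsilon\le1/n$, the worst-case number of nodes lies
between constant multiples of
\[
n\min\Big\{n,\ \frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big\}
\qquad\text{and}\qquad
n\min\{n,\ \log(1/\epsilon)\}.
\]

\section{Conclusions and Future Work}

We have shown that total positivity alone forces exponential decay of
off-diagonal singular values. This gave nearly linear direct methods for
totally positive regression, finite or semi-infinite, and exponentially
accurate quadrature sampling for every Chebyshev system.

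Several questions remain open. Our pivot search compares very small residuals
exactly, and a version that tolerates rounding errors would be needed in
practice. We do not know whether $O(n\log(1/\epsilon))$ nodes suffice for all
$\epsilon$, which would remove the $\log n$ from Theorem~\ref{thm:quad}, or
whether the $\log\log$ factor in the lower bound can be removed. Our
construction of the nodes starts from an exact rule with $O(n^2)$ nodes, and
it would be useful to find them with a nearly linear number of FUNOPs.

\begin{thebibliography}{99}
\small
\bibitem{SMAWK} A.~Aggarwal, M.~Klawe, S.~Moran, P.~Shor and R.~Wilber.
Geometric applications of a matrix-searching algorithm. \emph{Algorithmica}
2, 1987.
\bibitem{AD} S.~Ambikasaran and E.~Darve. An $O(N\log N)$ fast direct solver
for partial hierarchically semi-separable matrices. \emph{J. Sci. Comput.} 57,
2013.
\bibitem{AKM} H.~Avron, M.~Kapralov, C.~Musco, C.~Musco, A.~Velingker and
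A.~Zandieh. A universal sampling method for reconstructing signals with simple
Fourier transforms. \emph{STOC}, 2019.
\bibitem{BSS} J.~Batson, D.~Spielman and N.~Srivastava. Twice-Ramanujan
sparsifiers. \emph{SIAM J. Comput.} 41, 2012.
\bibitem{Beb} M.~Bebendorf. Approximation of boundary element matrices.
\emph{Numer. Math.} 86, 2000.
\bibitem{BH} M.~Bebendorf and W.~Hackbusch. Existence of $\mathcal H$-matrix
approximants to the inverse FE-matrix of elliptic operators with
$L^\infty$-coefficients. \emph{Numer. Math.} 95, 2003.
\bibitem{BT} B.~Beckermann and A.~Townsend. On the singular values of matrices
with displacement structure. \emph{SIAM J. Matrix Anal. Appl.} 38, 2017.
\bibitem{BJP} C.~de Boor, R.-Q.~Jia and A.~Pinkus. Structure of invertible
(bi)infinite totally positive matrices. \emph{Linear Algebra Appl.} 47, 1982.
\bibitem{CIM} E.~Curtis, D.~Ingerman and J.~Morrow. Circular planar graphs and
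resistor networks. \emph{Linear Algebra Appl.} 283, 1998.
\bibitem{DEM} M.~Derezi\'nski, E.~Epperly and R.~Meyer. The matrix-vector
complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{FA} P.~Fink Shustin and H.~Avron. Semi-infinite linear regression and
its applications. arXiv:2104.05687, 2021.
\bibitem{FZ} S.~Fomin and A.~Zelevinsky. Total positivity: tests and
parametrizations. \emph{Math. Intelligencer} 22, 2000.
\bibitem{GR} L.~Greengard and V.~Rokhlin. A fast algorithm for particle
simulations. \emph{J. Comput. Phys.} 73, 1987.
\bibitem{Hac} W.~Hackbusch. A sparse matrix arithmetic based on
$\mathcal H$-matrices. Part I. \emph{Computing} 62, 1999.
\bibitem{Karlin} S.~Karlin. \emph{Total Positivity}. Stanford University
Press, 1968.
\bibitem{KS} S.~Karlin and W.~Studden. \emph{Tchebycheff Systems}.
Interscience, 1966.
\bibitem{Koev} P.~Koev. Accurate computations with totally nonnegative
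matrices. \emph{SIAM J. Matrix Anal. Appl.} 29, 2007.
\bibitem{MRW} J.~Ma, V.~Rokhlin and S.~Wandzura. Generalized Gaussian
quadrature rules for systems of arbitrary functions. \emph{SIAM J. Numer.
Anal.} 33, 1996.
\bibitem{Pinkus} A.~Pinkus. \emph{Totally Positive Matrices}. Cambridge
University Press, 2010.
\bibitem{RS} B.~Rhoades and M.~Skandera. Temperley--Lieb immanants.
\emph{Ann. Comb.} 9, 2005.
\bibitem{Richter} H.~Richter. Parameterfreie Absch\"atzung und Realisierung
von Erwartungswerten. \emph{Bl\"atter DGVM} 3, 1957.
\bibitem{Stem} J.~Stembridge. Immanants of totally positive matrices are
nonnegative. \emph{Bull. London Math. Soc.} 23, 1991.
\bibitem{TT} A.~Townsend and L.~N.~Trefethen. Continuous analogues of matrix
factorizations. \emph{Proc. R. Soc. A} 471, 2015.
\end{thebibliography}

\appendix

\section{A Lower Bound on the Permanent}\label{app:per}

Here we prove Lemma~\ref{lem:per}. The determinants of $B$ and $C$ count two
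families of paths that have to cross each other, and we show that each of the
$pq$ crossings contributes a factor of two to the permanent. Grouping families
of paths by the edges they use is a standard method in the study of immanants
\cite{Stem,RS}. We are not aware of an earlier statement of the resulting
bound.

\paragraph{Paths.}
Put $N=p+q$. Nonsingular totally nonnegative matrices are dense among the
totally nonnegative ones, and each is a product of bidiagonal matrices with
nonnegative entries \cite{Pinkus,FZ}. By continuity we may assume that
$M=E_1\cdots E_L$ is such a product.

A \emph{path} is a sequence $\gamma(0),\dots,\gamma(L)\in[N]$ whose weight
$\prod_t(E_t)_{\gamma(t-1),\gamma(t)}$ is positive. Its $t$-th \emph{step} is
the edge $\gamma(t-1)\to\gamma(t)$ in layer $t$. Steps in one layer do not
cross: if $i\to j$ and $i'\to j'$ are steps with $i<i'$, then $j\le j'$.

A \emph{system} is a tuple of $N$ paths, the $a$-th starting at $a$, with
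distinct endpoints. Its weight is the product of the weights of its paths. The
total weight of all systems is $\per M$.

Color the first $p$ paths red and the others blue. Call a system \emph{good}
if two paths of the same color are never at the same place at the same time,
and the red paths end in $\{q+1,\dots,N\}$. By Lindstr\"om's lemma (see
\cite{FZ}), the total weight of the good systems is $\det B\det C$.

Let $F$ be the multiset of steps of a good system. All systems that use
exactly the steps $F$ have the same weight. It therefore suffices to show that
at most a fraction $2^{-pq}$ of them are good.

\paragraph{Strands and meetings.}
In each layer, list the $N$ steps of $F$ so that both their tails and their
heads are nondecreasing. The $a$-th steps of successive layers join into a
path $\gamma_a$, which we call a \emph{strand}, and
$\gamma_1\le\dots\le\gamma_N$ at all times. Since $F$ comes from a good
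system, no three strands coincide at any time. In particular, only consecutive
strands can coincide.

A \emph{meeting} is a maximal interval of times on which two strands coincide.
Suppose there are $r$ meetings, and order them by their last times, breaking
ties arbitrarily. Two meetings that involve a common strand are disjoint in
time, and every meeting ends before time $L$.

A system with steps $F$ is obtained by letting the paths follow the strands
and deciding, at the end of each meeting, whether the two paths exchange
strands. There is no choice at any other time. Different decisions give
different systems, because the two strands separate after the meeting. So
there are exactly $2^r$ such systems.

\paragraph{Counting good systems.}
Record the colors on the strands by a word $w\in\{0,1\}^N$, with $1$ for red.
The initial word is $1^p0^q$. In a good system every meeting involves two
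different colors, and the final word is $0^q1^p$. Put
\[
\inv(w)=|\{(a,a'):a<a',\ w_a=0,\ w_{a'}=1\}| .
\]
This equals $0$ for the initial word and $pq$ for the final word, and an
exchange of adjacent letters changes it by at most one.

Let $f_t(w)$ be the number of decision sequences for the first $t$ meetings
that lead to $w$, and in which each of those meetings involves two different
colors. Let $W_t$ be the support of $f_t$. It is nonempty because a good
system exists. Put $h_t=\max_{w\in W_t}\inv(w)$.

Regard words as vectors over $\mathbb F_2$. If meeting $t+1$ involves the
strands $a$ and $a+1$, put $d=e_a+e_{a+1}$. Then
\[
f_{t+1}(w)=\begin{cases}f_t(w)+f_t(w+d),&w_a+w_{a+1}=1,\\0,&\text{otherwise},\end{cases}
\]
and so
\[
W_{t+1}=\big(W_t\cap\{w:w_a+w_{a+1}=1\}\big)+\{0,d\}.
\]
Since $W_0$ is a point, every $W_t$ is an affine subspace of $\mathbb F_2^N$.
We prove by induction that
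\begin{equation}\label{eq:count}
\max_wf_t(w)\le2^{\,t-h_t}.
\end{equation}
This is clear for $t=0$. Because $W_t$ is affine, there are only two cases.
\begin{enumerate}
\item $W_t+d=W_t$. Then $W_{t+1}\subseteq W_t$, so $h_{t+1}\le h_t$. The
maximum of $f_{t+1}$ is at most twice that of $f_t$.
\item $W_t+d$ is disjoint from $W_t$. Then at most one of $f_t(w)$ and
$f_t(w+d)$ is nonzero, so the maximum does not increase. Moreover,
$h_{t+1}\le h_t+1$.
\end{enumerate}
In both cases Eq.~\eqref{eq:count} holds for $t+1$.

Finally, $0^q1^p\in W_r$, so $h_r=pq$. The number of good systems with steps
$F$ is therefore at most $f_r(0^q1^p)\le2^{r-pq}$. Summing over $F$ gives
$\det B\det C\le2^{-pq}\per M$. \qed

\end{document}
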